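# Stochastic Approximation Approaches to Optimal-Factor Density Estimation over Infinite Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies agnostic density estimation in total variation over infinite classes. If the Yatracos sets of a class have VC dimension $d$, the classical minimum distance estimator attains error $3\,\mathrm{opt}+\epsilon$ from $O((d+\log(1/\delta))/\epsilon^2)$ samples. Bousquet, Kane, and Moran (2019) proved that the optimal factor for finite classes is $2$, and asked whether this factor is attainable whenever $d$ is finite. We show that it is, with the same sample complexity. The factor and the sample complexity are both optimal, and the result needs only the weaker assumption that the class has pseudo-dimension $d$. Our approach treats each candidate density as a group in a group distributionally robust optimization problem. First, we use a small sample to reduce to finitely many groups. Next, we solve the finite problem by a two-player game that draws one sample per round and assigns a separate scale factor to each level of the noise. Finally, we give two extensions. Mixtures, including Gaussian mixtures, admit factor $2$ with nearly optimal sample complexity. Without a dimension assumption, every $\alpha>2$ is the optimal factor of some class.

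## 1. Introduction

In agnostic density estimation, we are given a class $\mathcal H$ of densities and independent samples from an arbitrary unknown distribution $p$. The task is to output a distribution $\hat q$ such that, with probability at least $1-\delta$,
$$
\mathrm{TV}(p,\hat q)\le \alpha\cdot\mathrm{opt}+\epsilon,\qquad \mathrm{opt}=\inf_{h\in\mathcal H}\mathrm{TV}(p,h), \tag{1}
$$
where $\mathrm{TV}$ is the total variation distance. The class is *$\alpha$-learnable* if, for all $\epsilon,\delta>0$, some finite sample size suffices for every $p$. The standard guarantee is due to Yatracos (1985); see Devroye and Lugosi (2001). If the sets $\{x:h(x)>h'(x)\}$, $h,h'\in\mathcal H$, have VC dimension $d_Y$, then $\alpha=3$ is attained with $O((d_Y+\log(1/\delta))/\epsilon^2)$ samples. We call $d_Y$ the *Yatracos dimension*.

Additional data reduces $\epsilon$ but leaves $\alpha\cdot\mathrm{opt}$ unchanged, so the factor governs the guarantee under misspecification. Bousquet et al. (2019) showed that every *finite* class is $2$-learnable if $\hat q$ may lie outside the class, and a construction of Chan et al. (2014) rules out smaller factors. For infinite classes, Bousquet et al. (2019) left two questions open.

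- **Question 1.** Is every class of finite Yatracos dimension $2$-learnable?
- **Question 2.** More generally, is every class that is $\alpha$-learnable for some $\alpha$ also $2$-learnable?

The finite case is now well understood (Bousquet et al., 2021; Kale et al., 2026; Aamand et al., 2026). However, Question 1 does not follow from it by discretization, because a class of finite dimension need not have a finite cover. For example, let $U_I$ be the uniform density on an interval $I$. The densities $\frac12U_{[0,1]}+\frac12U_I$ have constant Yatracos dimension, yet infinitely many of them are at pairwise distance $1/2$. Even when covers exist, they typically cost an extra $\log(1/\epsilon)$ factor. To our knowledge, no factor below $3$ was known for general classes of finite Yatracos dimension, with any sample size.

We answer Question 1 affirmatively, at the sample complexity of Yatracos's estimator. Following Bousquet et al. (2019), we look for a distribution that is as close to the candidates as $p$ is:
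$$
\min_{q}\ \max_{h\in\mathcal H}\ \big\{\mathrm{TV}(h,q)-\mathrm{TV}(h,p)\big\}. \tag{2}
$$
The choice $q=p$ has value $0$. By the triangle inequality, factor $2$ follows once the term of one nearly optimal $h$ is small. We view (2) as a group distributionally robust optimization (GDRO) problem with one group per density, and borrow an idea from the stochastic approximation (SA) methods of Zhang et al. (2023). It is to solve GDRO by a two-player game that consumes one fresh sample per round. Our update also resembles their approach to imbalanced data, which pairs a prox-type method, whose error is driven by variance, with *scale factors* that give more weight to less noisy components.

As a first step, we reduce the number of groups. Let $d\le d_Y$ be the pseudo-dimension of $\mathcal H$. From $\widetilde O(d/\epsilon)$ samples we construct a subclass of size $m$, with $\log m=\widetilde O(d)$, that contains a density within $\mathrm{opt}+\epsilon$ of $p$. Here $\widetilde O$ hides logarithmic factors. This already gives $2$-learnability.

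We then remove the logarithmic factors. We anchor the game at the iterates of the preceding epoch and split the noise in the rewards into levels. Finer levels distinguish more groups but have smaller variance, so they receive larger scale factors. The resulting method needs
$$
O\!\left(\frac{d+\log(1/\delta)}{\epsilon^2}+\frac{\log m}{\epsilon^{9/5}}\right)
$$
samples. For our subclass the second term is of lower order, and the total is the optimal $O((d+\log(1/\delta))/\epsilon^2)$.

### 1.1 Extension to Mixture Models

The reduction can be applied to each component of a mixture separately. This gives factor $2$ with $\widetilde O(kd/\epsilon^2)$ samples for mixtures of $k$ densities from a class of pseudo-dimension $d$. For Gaussian mixtures, this sample size is nearly optimal, and the factor improves on the value $6$ reported by Bousquet et al. (2021).

### 1.2 Extension to General Learnable Classes

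The answer to Question 2 is negative. For each $\alpha>2$, we give a class that is $\alpha$-learnable but not learnable with any smaller factor. The example is a short adaptation of a construction of Ben-David et al. (2023).

## 2. Related Work

For a class of $m$ densities, Bousquet et al. (2019) obtained factor $2$ with a sample size polynomial in $m$. Bousquet et al. (2021) reduced it to $\widetilde O((\log m)/\epsilon^2)$ through a game played over weights on the candidates. Recently, Kale et al. (2026) and Aamand et al. (2026) reached the optimal $O(\log(m/\delta)/\epsilon^2)$ with nearly linear running time, and Zou (2026) obtained a fast factor-$3$ algorithm from weighted medians. These bounds depend on the cardinality of the class. Mixtures of the candidates cannot attain a fixed factor below $3$ for all finite classes (Aamand et al., 2025).

For infinite classes, Ashtiani et al. (2020) introduced robust compression schemes, which produce a finite list by enumerating short subsequences of the sample. Our reduction uses the same enumeration. It applies to every class of finite pseudo-dimension and loses no multiplicative factor. Such classes, also called VC-subgraph classes, are central to $\rho$-estimation (Baraud et al., 2017), and our selection rule resembles the pairwise comparisons used there. The guarantees of $\rho$-estimators are in Hellinger distance and do not imply (1).

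On the optimization side, (2) subtracts a baseline from each group, as in minimax regret optimization (Agarwal and Zhang, 2022). Zhang et al. (2023) solve weighted GDRO by the stochastic mirror-prox algorithm of Juditsky et al. (2011), with one scale factor per distribution. Our scale factors are step sizes for the levels of a chain of nets instead. Several other ingredients of our method are known:

- chaining in online learning (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015) and regularization by entropies of partitions (Martin et al., 2022);
- second-order corrections of rewards (Cesa-Bianchi et al., 2007);
- anchoring and restarting (Halpern, 1967; Allen-Zhu, 2018), with control variates computed at the anchor (Johnson and Zhang, 2013).

The new step in the game is that, for total variation, anchoring creates slack that pays for the variance at all fine levels.

## 3. SA Approaches to Density Estimation

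Our estimator has two phases. The first produces finitely many groups, and the second runs a sequence of games over them.

### 3.1 Preliminaries

We identify a density with its measure and write $P(f)=\int f\,dP$, also for signed $P$. Thus $\mathrm{TV}(P,Q)=\sup_{0\le f\le1}(P-Q)(f)$. Throughout, $\epsilon,\delta\in(0,1/2]$, and $C$ denotes absolute constants that may differ between occurrences.

**Assumption 1.** The domain $\mathcal X$ carries a countably generated $\sigma$-field and a $\sigma$-finite measure $\mu$. Each $h\in\mathcal H$ is a probability density $h:\mathcal X\to[0,\infty)$ with respect to $\mu$.

The target $p$ need not have a density. Since $L_1(\mu)$ is separable, we may replace $\mathcal H$ by a countable dense subclass, which preserves $\mathrm{opt}$ and does not increase either dimension. We do so, and make all choices from $\mathcal H$ according to a fixed enumeration.

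A class of real functions *shatters* $x_1,\dots,x_n$ if there are thresholds $y_1,\dots,y_n$ such that, for every $I\subseteq[n]$, some member $h_I$ satisfies $h_I(x_i)>y_i$ exactly when $i\in I$. The largest such $n$ is its *pseudo-dimension* (Pollard, 1990).

**Assumption 2.** The pseudo-dimension of $\mathcal H$ is at most $d$, where $d\ge1$.

**Lemma 1.**
(i) The pseudo-dimension of $\mathcal H$ is at most its Yatracos dimension.
(ii) Let $\mathcal F$ be a class of real functions on $\mathcal X$, let $z\mapsto x(z)$ be any map into $\mathcal X$, and let $\psi_z$ be nondecreasing for each $z$. Then $\{z\mapsto\psi_z(f(x(z))):f\in\mathcal F\}$ has pseudo-dimension at most that of $\mathcal F$.

We also need two standard facts about empirical processes.

**Lemma 2.** Let $\mathcal F$ be a countable class of $[-1,1]$-valued functions with pseudo-dimension at most $d$, and let $P$ be a probability measure.
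(i) For $r\in(0,1]$, a subset of $\mathcal F$ with pairwise $L_1(P)$ distances greater than $r$ has log-cardinality at most $Cd\ln(2/r)$.
(ii) Let $\hat P$ be the empirical measure of $n$ independent draws from $P$. With probability at least $1-\delta$, for all $f,f'\in\mathcal F$,
$$
\big|(\hat P-P)(f)\big|+\big|(\hat P-P)(|f-f'|)\big|\le C\sqrt{\frac{d+\ln(1/\delta)}{n}}.
$$

### 3.2 Reduction to Finitely Many Groups

The quality of a candidate $h^*$ depends only on its overlap $p\wedge h^*$, the largest measure below both, whose mass is $1-\mathrm{TV}(p,h^*)$. It is therefore enough to approximate $h^*$ where this overlap lies. We search for an integrable function $E$ that exceeds $h^*$ on most of the overlap. Once truncated at $E$, the class has a small cover.

Set $M=8/\epsilon$. Call $h$ *undominated* on a tuple $\mathbf x=(x_1,\dots,x_b)$ if
$$
\big|\{i: h'(x_i)>Mh(x_i)\}\big|\le b/4\quad\text{for every }h'\in\mathcal H. \tag{3}
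$$
Let $\mathrm{sel}(\mathbf x)$ be the first undominated member of $\mathcal H$, or the first member if there is none. We cannot tell which samples come from the overlap, so we try all subsequences of length $b$.

> **Algorithm 1: Reduction to Finitely Many Groups**
>
> **Input:** $\epsilon,\delta$
> 1. Set $R=\lceil\log_2(1/\epsilon)\rceil$, $b=\lceil C_0(d+\ln(R/\delta))\rceil$ and $N=\lceil2b/\epsilon\rceil$, where $C_0$ is a large absolute constant.
> 2. For $r=1,\dots,R$, draw a fresh batch of $N$ samples. Let $\mathcal K_r$ contain $\mathrm{sel}(\mathbf x)$ for each length-$b$ subsequence $\mathbf x$ of the batch.
> 3. For each $(h_1,\dots,h_R)\in\mathcal K_1\times\dots\times\mathcal K_R$, put $E=M\max_rh_r$. Choose a maximal subset of $\mathcal H$ whose truncations $\min(h,E)$ have pairwise $L_1(\mu)$ distances greater than $\epsilon$.
> 4. **Return** the union $\mathcal L$ of these subsets.

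**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 draws $O\big((d+\ln\frac1\delta)\epsilon^{-1}\ln^2\frac1\epsilon\big)$ samples, and
$$
\ln|\mathcal L|\le C\Big(d+\ln\frac1\delta\Big)\ln^3\frac1\epsilon .
$$
Fix $h^*\in\mathcal H$ and a measure $\gamma$ with $\gamma\le p$ and $\gamma\le h^*$. With probability at least $1-\delta$, there are $h^\circ\in\mathcal L$ and a measurable set $U$ such that
$$
\gamma(U)\le\epsilon\quad\text{and}\quad\int_{U^c}(h^*-h^\circ)_+\,d\mu\le\epsilon. \tag{4}
$$
For $\gamma=p\wedge h^*$, this implies $\mathrm{TV}(p,h^\circ)\le\mathrm{TV}(p,h^*)+2\epsilon$.

**Remark 1.** Running a known finite-class algorithm on $\mathcal L$ already answers Question 1, with $\widetilde O(d/\epsilon^2)$ samples. The rest of this section obtains the optimal rate.

### 3.3 A Two-player Game with Scale Factors

Let $\mathcal L$ be a class of $m$ densities with pseudo-dimension at most $d$, and let $\Delta_m$ be the simplex of distributions on $\mathcal L$. In this subsection all densities are strictly positive, which Algorithm 3 will enforce. Fix $\sigma\in(0,1/2]$, let $\lambda(v)=1/(1+e^{-v})$, and define a smoothed indicator of $\{h>q\}$:
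$$
f_{h,q}(x)=\lambda\Big(\frac1\sigma\ln\frac{h(x)}{q(x)}\Big).
$$

**The first player.** Given weights $\pi$ on the groups, the first player chooses a density that balances these tests. This is a smoothed form of the dual certificates of Bousquet et al. (2019, 2021).

**Lemma 3.** For every $\pi\in\Delta_m$, there is a unique strictly positive probability density $q[\pi]$ such that $\sum_h\pi(h)f_{h,q[\pi]}(x)$ does not depend on $x$. The map $\pi\mapsto q[\pi](x)$ is continuous for each $x$, and all the densities $q[\pi]$ are bounded by one integrable function.

The natural reward of group $h$ is $f_{h,q}(X)-q(f_{h,q})$ with $X\sim p$. For $q=q[\pi]$, its $\pi$-average is zero. Its expectation bounds the $h$-term of (2) up to $\sigma$. However, exponential weights applied to this reward pays $\sqrt{(\ln m)/T}$ after $T$ rounds, so we modify both the reward and the update.

**The reward.** An epoch receives *anchor* densities $a_1,\dots,a_K$, with average $\bar a$. Let $P$ be the law of $Z=(\xi,X)$, where $\xi$ is uniform on $[K]$ and $X\sim p$ independently. For $z=(\xi,x)$, put
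$$
v_h(z)=\frac1\sigma\ln\frac{h(x)}{a_\xi(x)},\qquad A_h(z)=\lambda(v_h(z))=f_{h,a_\xi}(x).
$$
Let $\hat P$ be the empirical measure of a pilot sample from $P$. In round $t$, the first player plays $q_t$, a fresh $Z_t=(\xi_t,X_t)$ is drawn, and group $h$ receives
$$
Y_t(h)=\kappa_{q_t}(h)+\big[f_{h,q_t}(X_t)-A_h(Z_t)\big],\qquad \kappa_q(h)=\hat P(A_h)+(\bar a-2q)(f_{h,q}). \tag{5}
$$
This estimates $(p+\bar a-2q_t)(f_{h,q_t})$, with $A_h$ as a control variate. The term $\kappa_{q_t}$ is known before $Z_t$ is drawn, so only the bracket is noisy.

**The levels.** Set $J=\lfloor\frac15\log_2(1/\sigma)\rfloor$, $\theta(v)=v/(1+|v|)$, and
$$
\hat\rho(h,h')=\hat P\big(|\theta(v_h)-\theta(v_{h'})|\big).
$$
For $0\le j\le J$, choose a maximal subset of $\mathcal L$ with pairwise $\hat\rho$-distances greater than $64^{-j}$. Let $h^{(j)}$ be an element of this subset nearest to $h$. Define
$$
\chi_j(v)=\min\{1,(4^j+1-|v|)_+\},\qquad G_t(v,z)=\lambda\Big(v-\frac1\sigma\ln\frac{q_t(x)}{a_\xi(x)}\Big)-\lambda(v).
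$$
The bracket in (5) equals $G_t(v_h(Z_t),Z_t)$. We approximate it successively by
$$
r_{t,j}(h,z)=\begin{cases}0,&j=-1,\\ \chi_j(v_{h^{(j)}}(z))\,G_t(v_{h^{(j)}}(z),z),&0\le j\le J,\\ G_t(v_h(z),z),&j=J+1.\end{cases}
$$
With $g_{t,j}(h)=r_{t,j}(h,Z_t)-r_{t,j-1}(h,Z_t)$, we have
$$
Y_t=\kappa_{q_t}+\sum_{j=0}^{J+1}g_{t,j}. \tag{6}
$$
For fixed $t$ and $z$, the sign of $G_t(v,z)$ does not depend on $v$. Hence the values $r_{t,j}(h,z)$ all lie in $[0,1]$ or all lie in $[-1,0]$, and $|g_{t,j}(h)|\le1$.

Let $\Pi_0$ be the partition of $\mathcal L$ by the value of $h^{(0)}$. For $1\le j\le J$, let $\Pi_j$ be the partition by the pair $(h^{(j-1)},h^{(j)})$, and let $\Pi_{J+1}$ be the partition into singletons. Then $g_{t,j}$ is constant on each cell of $\Pi_j$.

**The second player.** Level $j$ receives the scale factor $\eta_j=2^j\sigma/48$. Note that $\sum_{j=0}^{J+1}\eta_j\le1/12$. Define
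$$
B(\pi,\pi')=\sum_{j=0}^{J+1}\frac1{\eta_j}\sum_{D\in\Pi_j}\pi(D)\ln\frac{\pi(D)}{\pi'(D)},\qquad \mathrm{Prox}(\pi',y)=\operatorname*{argmax}_{\pi\in\Delta_m}\{\langle\pi,y\rangle-B(\pi,\pi')\}.
$$
As in mirror-prox, the player keeps two sequences of weights. It takes an implicit step on the known part of the reward and an explicit step on the noisy part:
$$
\pi_t=\mathrm{Prox}\big(\pi_t',\kappa_{q[\pi_t]}\big), \tag{7}
$$
$$
\pi_{t+1}'=\mathrm{Prox}\Big(\pi_t,\sum_{j=0}^{J+1}(g_{t,j}-\eta_jg_{t,j}^2)\Big). \tag{8}
$$
The initial weights satisfy
$$
\pi_1'(D)\ge2^{-j-1}/|\Pi_j|\quad\text{for all }j\text{ and }D\in\Pi_j. \tag{9}
$$
To obtain such weights, take for each $j$ a distribution that is uniform over the cells of $\Pi_j$, and mix these with coefficients proportional to $2^{-j}$.

> **Algorithm 2: One Epoch of the Anchored Game**
>
> **Input:** $\mathcal L$, $\sigma$, anchors $a_1,\dots,a_K$, length $T$
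> 1. Draw a pilot sample of size $T$ from $P$. Construct the partitions and $\pi_1'$.
> 2. For $t=1,\dots,T$:
>    - solve (7) for $\pi_t$ and set $q_t=q[\pi_t]$;
>    - draw $Z_t\sim P$ and compute $\pi'_{t+1}$ by (8).
> 3. **Return** $q_1,\dots,q_T$.

We begin with the regret of the second player. The bound holds for every realization, so it allows the rewards to depend on past play.

**Theorem 2.** Equation (7) always has a solution. For every $h\in\mathcal L$,
$$
\sum_{t=1}^T\Big(Y_t(h)-\langle\pi_t,Y_t\rangle-\sum_{j=0}^{J+1}\eta_jg_{t,j}(h)^2\Big)\le\frac{C(d+\sigma^{1/5}\ln m)}{\sigma}.
$$

To measure progress, fix $h\in\mathcal L$. For a probability measure $Q$ and a test $f:\mathcal X\to[0,1]$, define the *slack*
$$
S_Q(f)=\mathrm{TV}(h,Q)-(h-Q)(f)\in[0,\,2\,\mathrm{TV}(h,Q)].
$$
Our potential is
$$
\Phi(q)=\mathrm{TV}(h,q)-\mathrm{TV}(h,p)+\tfrac14S_p(f_{h,q}).
$$
It is at least the $h$-term of (2) and at most $1$. One epoch halves it, up to a small error.

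**Theorem 3.** Fix $h\in\mathcal L$ and the anchors. With probability at least $1-\delta$,
$$
\frac1T\sum_{t=1}^T\Phi(q_t)\le\frac1{2K}\sum_{i=1}^K\Phi(a_i)+C\left(\sigma+\sqrt{\frac{d+\ln(1/\delta)}T}+\frac{d+\sigma^{1/5}\ln m}{\sigma T}\right).
$$

### 3.4 Restarts and the Optimal Sample Complexity

The iterates of each epoch serve as the anchors of the next. Errors from early epochs are halved many times, so those epochs can be short. We number the epochs backwards.

> **Algorithm 3: Restarted Anchored Game**
>
> **Input:** a class $\mathcal L$ of $m$ densities, $\sigma$, $\delta$
> 1. Fix a strictly positive probability density $\nu$, and replace each $h\in\mathcal L$ by $(1-\sigma)h+\sigma\nu$.
> 2. Set $\Gamma=d+\ln(1/\delta)+\sigma^{1/5}\ln m$ and $L=\lceil\log_2(1/\sigma)\rceil$. Start with the single anchor $\nu$.
> 3. For $l=L,\dots,1$, run Algorithm 2 with length $T_l=\lceil\Gamma/(\sigma l)^2\rceil$, and make its output the new anchors.
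> 4. **Return** the average $\hat q$ of the final anchors.

**Theorem 4.** Let $\mathcal L$ consist of $m$ densities and satisfy Assumptions 1 and 2. Set $\sigma=\epsilon/C_1$ for a large absolute constant $C_1$. Then Algorithm 3 draws
$$
O\!\left(\frac{d+\ln(1/\delta)}{\epsilon^2}+\frac{\ln m}{\epsilon^{9/5}}\right)
$$
samples. For every $p$ and every fixed $h\in\mathcal L$, with probability at least $1-\delta$,
$$
\mathrm{TV}(h,\hat q)\le\mathrm{TV}(h,p)+\epsilon.
$$

Running Algorithm 3 on the output of Algorithm 1 gives the main result.

**Theorem 5.** Under Assumptions 1 and 2, there is an algorithm that draws
$$
O\!\left(\frac{d+\ln(1/\delta)}{\epsilon^2}\right)
$$
samples from any distribution $p$ and returns a density $\hat q$ and a member $\hat h\in\mathcal H$ such that, with probability at least $1-\delta$,
$$
\mathrm{TV}(p,\hat q)\le2\,\mathrm{opt}+\epsilon\qquad\text{and}\qquad\mathrm{TV}(p,\hat h)\le3\,\mathrm{opt}+\epsilon.
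$$
In particular, this holds for every class of Yatracos dimension at most $d$.

**Remark 2.** Theorem 5 is optimal in each respect. With a sample size depending only on $(d,\epsilon,\delta)$, no estimator attains a factor below $2$, and no estimator with values in $\mathcal H$ attains a factor below $3$ (Chan et al., 2014; Bousquet et al., 2019). For $d\ge2$ and small $\epsilon,\delta$, the class of all distributions on $d$ points requires $\Omega((d+\ln(1/\delta))/\epsilon^2)$ samples even though $\mathrm{opt}=0$ (see Canonne, 2020). Both dimensions of that class are at most $d$.

**Comparisons with Yatracos (1985).** Theorem 5 lowers the factor and also weakens the assumption. To see that the assumption is strictly weaker, enumerate the finite sets of positive integers as $I_1,I_2,\dots$. For integers $x\ge1$, define
$$
h_i(x)=2\cdot4^{-i}2^{-x},\qquad h_i'(x)=(1+2\cdot\mathbb I[x\in I_i])\,4^{-i}2^{-x},
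$$
and put the remaining mass at $0$. On the positive integers, $\{h_i'>h_i\}=I_i$, so $d_Y=\infty$. On the same set, functions with different indices $i$ are pointwise ordered. Shattering three points requires three pairwise incomparable functions, so at most two positive integers can be shattered. Hence the pseudo-dimension is at most $3$.

**Comparisons with Bousquet et al. (2021).** Their method reaches infinite classes through a cover or a compression scheme supplied for the class, and it carries logarithmic factors. Theorem 5 needs only the dimension. For instance, a vector space of functions has pseudo-dimension equal to its linear dimension (Pollard, 1990). By Lemma 1(ii), every exponential family with $r$ natural parameters therefore admits factor $2$ with $O((r+\ln(1/\delta))/\epsilon^2)$ samples, with no bound on its parameters.

## 4. Extensions

### 4.1 Mixture Models

Let $\mathcal H_k$ be the class of mixtures of $k$ members of $\mathcal H$. The next result does not require a bound on the dimension of $\mathcal H_k$.

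**Theorem 6.** If $\mathcal H$ satisfies Assumptions 1 and 2, then $\mathcal H_k$ is $2$-learnable with sample complexity
$$
O\!\left(\frac{k\,(d+\ln(k/\delta))\ln^3(k/\epsilon)}{\epsilon^2}\right).
$$

**Remark 3.** Gaussian densities on $\mathbb R^r$ have $d=O(r^2)$. Their $k$-mixtures thus admit factor $2$ with $\widetilde O(kr^2/\epsilon^2)$ samples, which matches the lower bound of Ashtiani et al. (2020) up to logarithmic factors.

### 4.2 General Learnable Classes

Let $\mathcal X$ consist of the positive integers together with one extra point $\tau_I$, called a *tag*, for each nonempty finite set $I$ of positive integers. Write $U_I$ for the uniform distribution on $I$, and define
$$
h_I=\Big(1-\frac1\alpha\Big)U_I+\frac1\alpha\,\delta_{\tau_I},
$$
where $\delta_{\tau_I}$ is the point mass at $\tau_I$. Ben-David et al. (2023) used identifying atoms of this kind to separate realizable from agnostic learning.

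**Theorem 7.** For every $\alpha>2$, the class $\{h_I\}$ is $\alpha$-learnable, and it is not $\alpha'$-learnable for any $\alpha'<\alpha$.

## 5. Analysis

This section proves the theorems. The lemmas are proved in Appendix A.

### 5.1 Proof of Theorem 1

The algorithm draws $RN$ samples, which is of the stated order. Since $N\le3b/\epsilon$,
$$
\ln|\mathcal K_r|\le\ln\binom Nb\le b\ln(3e/\epsilon).
$$
Each function $E$ satisfies $M\le\int E\,d\mu\le MR$. By Lemma 1(ii), the functions $\min(h,E)/E$, set to zero where $E=0$, have pseudo-dimension at most $d$. Apply Lemma 2(i) under the probability density $E/\int E\,d\mu$, with radius $\epsilon/\int E\,d\mu$. It shows that each subset in Step 3 has log-cardinality at most $Cd\ln(2MR/\epsilon)$. Therefore
$$
\ln|\mathcal L|\le Rb\ln(3e/\epsilon)+Cd\ln(2MR/\epsilon),
$$
which gives the size bound.

For the analysis only, mark each sample $X$ independently with probability $\frac{d\gamma}{dp}(X)$. A sample is then marked and lies in a set $U$ with probability $\gamma(U)$. Starting from $U_0=\mathcal X$, we choose $h_r\in\mathcal K_r$ so that
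$$
U_r=U_{r-1}\cap\{h^*>Mh_r\}\quad\text{satisfies}\quad\gamma(U_r)\le\max\{\epsilon,2^{-r}\}.
$$

Condition on the earlier batches and their marks. If $\gamma(U_{r-1})\le\epsilon$, any $h_r$ works. Otherwise, the number of marked samples of batch $r$ that lie in $U_{r-1}$ is binomial with mean at least $2b$. By the Chernoff bound, it is below $b$ with probability at most $e^{-b/4}$.

Extend the batch to an infinite sequence, and let $\mathbf x$ be its first $b$ marked samples in $U_{r-1}$. They are independent with law $Q=\gamma(\cdot\cap U_{r-1})/\gamma(U_{r-1})$. Apply Lemmas 1(ii) and 2(ii) to the indicators of the two families
$$
\big\{\{h>Mh^*\}:h\in\mathcal H\big\},\qquad\big\{\{Mh\ge h^*\}:h\in\mathcal H\big\}.
$$
For large $C_0$, the following holds with probability at least $1-\delta/R$: the tuple $\mathbf x$ lies within the actual batch, and the frequency in $\mathbf x$ of every set in these families is within $1/8$ of its $Q$-probability.

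Since $\gamma\le h^*$, every $h\in\mathcal H$ satisfies
$$
Q(h>Mh^*)\le\frac1\epsilon\int_{\{h>Mh^*\}}h^*\,d\mu\le\frac1{M\epsilon}=\frac18.
$$
Thus $h^*$ is undominated on $\mathbf x$, and consequently so is $h_r=\mathrm{sel}(\mathbf x)\in\mathcal K_r$. Taking $h'=h^*$ in (3) and using the second family gives $Q(h^*>Mh_r)\le\frac14+\frac18<\frac12$. Hence $\gamma(U_r)\le\gamma(U_{r-1})/2$, which completes the induction.

By a union bound, $U=U_R$ satisfies $\gamma(U)\le\epsilon$ with probability at least $1-\delta$. Outside $U$, we have $h^*\le E=M\max_rh_r$. By maximality, some $h^\circ\in\mathcal L$ satisfies $\|\min(h^*,E)-\min(h^\circ,E)\|_1\le\epsilon$. These two facts give (4).

Finally, let $\gamma=p\wedge h^*$, identified with its density. For any probability density $h$, the measure $\min(\gamma,h)$ lies below both $p$ and $h$. Hence
$$
\mathrm{TV}(p,h)\le1-\int\min(\gamma,h)\,d\mu=\mathrm{TV}(p,h^*)+\int(\gamma-h)_+\,d\mu. \tag{10}
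$$
For $h=h^\circ$, the last integral is at most $2\epsilon$ by (4). ∎

### 5.2 Proof of Theorem 2

On the simplex, $B$ is the Bregman divergence of $\sum_j\eta_j^{-1}\sum_{D\in\Pi_j}\pi(D)\ln\pi(D)$. Every summand is convex. The singleton level makes the sum strictly convex, with infinite slope at the boundary. Thus, for $\pi'$ of full support, the point $\pi^+=\mathrm{Prox}(\pi',y)$ is unique, has full support, and is continuous in $y$. Its first-order optimality condition reads
$$
\langle u-\pi^+,y\rangle=B(u,\pi')-B(u,\pi^+)-B(\pi^+,\pi'),\qquad u\in\Delta_m. \tag{11}
$$

By Lemma 3 and dominated convergence, $\pi\mapsto\kappa_{q[\pi]}$ is continuous. Brouwer's theorem, applied to $\pi\mapsto\mathrm{Prox}(\pi_t',\kappa_{q[\pi]})$, gives a solution of (7). We take the lexicographically smallest one, which is a measurable choice.

Let $u$ be the point mass at $h$, and put $y_t=\sum_j(g_{t,j}-\eta_jg_{t,j}^2)$. Applying (11) to the two updates gives
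$$
\langle u-\pi_t,\kappa_{q_t}\rangle\le B(u,\pi_t')-B(u,\pi_t), \tag{12}
$$
$$
\langle u,y_t\rangle=B(u,\pi_t)-B(u,\pi_{t+1}')+\big[\langle\pi_{t+1}',y_t\rangle-B(\pi_{t+1}',\pi_t)\big]. \tag{13}
$$
The bracket is a sum over levels. Since $g_{t,j}$ is constant on the cells of $\Pi_j$, we can apply the Gibbs variational inequality to the distributions induced on those cells. This bounds the bracket by
$$
\sum_j\frac1{\eta_j}\ln\big\langle\pi_t,e^{\eta_jg_{t,j}-\eta_j^2g_{t,j}^2}\big\rangle\le\sum_j\frac1{\eta_j}\ln\big(1+\eta_j\langle\pi_t,g_{t,j}\rangle\big)\le\sum_j\langle\pi_t,g_{t,j}\rangle,
$$
where we used $e^{w-w^2}\le1+w$ for $w\ge-1/2$. Add (12) and (13), use (6), and sum over $t$. The left side of the theorem is then at most $B(u,\pi_1')$.

By Lemma 1(ii), the class $\{\theta(v_h)\}$ has pseudo-dimension at most $d$. Lemma 2(i), applied under $\hat P$, gives $\ln|\Pi_j|\le Cd(j+1)$ for $j\le J$. Using (9) and $2^{J+1}\ge\sigma^{-1/5}$,
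$$
B(u,\pi_1')\le\frac{48}\sigma\sum_{j=0}^{J+1}2^{-j}\big(j+1+\ln|\Pi_j|\big)\le\frac{C(d+\sigma^{1/5}\ln m)}\sigma.\qquad∎
$$

### 5.3 Proof of Theorem 3

The following lemma connects variance to slack. Where $h$ is far from an anchor, a test cannot differ much from the anchor's test unless some slack is large.

**Lemma 4.** Let $h$ and $a$ be strictly positive probability densities. Then $S_a(f_{h,a})\le\sigma$. Moreover, for every test $f:\mathcal X\to[0,1]$ and every $y\in(0,1]$,
$$
p\Big(|f-f_{h,a}|\cdot\mathbb I\big[|\ln(h/a)|>y\big]\Big)\le2S_p(f)+2S_p(f_{h,a})+\frac4y\big(S_a(f)+\sigma\big).
$$

Let $\zeta=C\sqrt{(d+\ln(1/\delta))/T}$. By Lemmas 1(ii) and 2(ii), with probability at least $1-\delta/2$ the pilot sample satisfies
$$
\max_{h'\in\mathcal L}\big|(\hat P-P)(A_{h'})\big|\le\zeta,\qquad P\big(|\theta(v_h)-\theta(v_{h^{(j)}})|\big)\le64^{-j}+\zeta\quad(0\le j\le J). \tag{14}
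$$
Condition on such a pilot sample. Let $\mathrm E_{t-1}$ denote expectation given $Z_1,\dots,Z_{t-1}$, which determine $\pi_t$ and $q_t$. Write $f_t=f_{h,q_t}$, and define
$$
e_t=\mathrm{TV}(h,q_t)-\mathrm{TV}(h,p),\qquad s_t=S_p(f_t),\qquad u_t=\frac1K\sum_iS_{a_i}(f_t),
$$
$$
e'=\frac1K\sum_i\mathrm{TV}(h,a_i)-\mathrm{TV}(h,p),\qquad s'=\frac1K\sum_iS_p(f_{h,a_i}).
$$
Thus $\Phi(q_t)=e_t+s_t/4$, and the average potential of the anchors is $\Phi'=e'+s'/4$. We bound the conditional means of the three terms in Theorem 2 in turn.

**The reward of $h$.** Lemma 4 gives $S_{q_t}(f_t)\le\sigma$. Hence, for any probability measure $Q$,
$$
(Q-q_t)(f_t)=(h-q_t)(f_t)-(h-Q)(f_t)\ge\mathrm{TV}(h,q_t)-\sigma-\mathrm{TV}(h,Q)+S_Q(f_t).
$$
Apply this with $Q=p$ and with each $Q=a_i$. By (5) and (14),
$$
\mathrm E_{t-1}Y_t(h)\ge(p-q_t)(f_t)+(\bar a-q_t)(f_t)-\zeta\ge2e_t-e'+s_t+u_t-2\sigma-\zeta. \tag{15}
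$$

**The average reward.** By Lemma 3, $\sum_{h'}\pi_t(h')f_{h',q_t}$ is a constant $c$. Its contribution to $\langle\pi_t,Y_t\rangle$ is $c+c-2c=0$. Therefore
$$
\langle\pi_t,Y_t\rangle=\sum_{h'}\pi_t(h')\big(\hat P(A_{h'})-A_{h'}(Z_t)\big),\qquad\mathrm E_{t-1}\langle\pi_t,Y_t\rangle\le\zeta. \tag{16}
$$

**The second-order term.** Put $\omega_j=P(|r_{t,j}(h,\cdot)-r_{t,J+1}(h,\cdot)|)$, so that $\omega_{-1}\le1$ and $\omega_{J+1}=0$. Since $|g_{t,j}(h)|\le1$, we have $\mathrm E_{t-1}g_{t,j}(h)^2\le\omega_j+\omega_{j-1}$. As $\eta_{j+1}=2\eta_j$,
$$
V_t:=\sum_{j=0}^{J+1}\eta_j\mathrm E_{t-1}g_{t,j}(h)^2\le\eta_0+3\sum_{j=0}^J\eta_j\omega_j. \tag{17}
$$

Fix $0\le j\le J$ and $z$, and let $F(v)=\chi_j(v)G_t(v,z)$. The function $G_t(\cdot,z)$ is bounded by $1$ and is $\frac14$-Lipschitz, so $F$ is $\frac54$-Lipschitz. It vanishes outside $[-4^j-1,4^j+1]$, and on this interval $\theta'(v)\ge(4^j+2)^{-2}$. Consequently,
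$$
|F(v)-F(v')|\le\tfrac54(4^j+2)^2|\theta(v)-\theta(v')|\le12\cdot16^j|\theta(v)-\theta(v')|.
$$
Since $\chi_j=1$ on $[-4^j,4^j]$, we obtain, pointwise in $z$,
$$
|r_{t,j}(h,z)-r_{t,J+1}(h,z)|\le12\cdot16^j\big|\theta(v_{h^{(j)}})-\theta(v_h)\big|+|f_t-A_h|\cdot\mathbb I\big[|v_h|>4^j\big].
$$
Integrate under $P$. For the first term, use (14). For the second, apply Lemma 4 to each anchor with $y=4^j\sigma\le\sigma^{3/5}\le1$. This gives
$$
\omega_j\le16\cdot4^{-j}+12\cdot16^j\zeta+2(s_t+s')+\frac{4u_t}{4^j\sigma}.
$$
The choice of $J$ ensures that $\sigma\sum_{j\le J}32^j\le2$ and $\sigma\sum_{j\le J}2^j\le2$. Substituting into (17),
$$
V_t\le\frac{97\sigma+72\zeta+12(s_t+s')+24u_t}{48}\le3\sigma+2\zeta+\frac{s_t+s'}4+\frac{u_t}2. \tag{18}
$$

**Combining the bounds.** Let $W_t$ be the $t$-th summand in Theorem 2. By (15), (16), (18), and $s_t,u_t\ge0$,
$$
\mathrm E_{t-1}W_t\ge2e_t+\tfrac34s_t+\tfrac12u_t-\Phi'-5\sigma-4\zeta\ge2\Phi(q_t)-\Phi'-5\sigma-4\zeta.
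$$
Given the past, $W_t$ lies in an interval of length at most $4$, by (5), (16), and $\sum_j\eta_j\le1/12$. The Hoeffding–Azuma inequality shows that, with probability at least $1-\delta/2$,
$$
\sum_t\mathrm E_{t-1}W_t\le\sum_tW_t+\sqrt{8T\ln(2/\delta)}.
$$
Bound $\sum_tW_t$ by Theorem 2 and divide by $2T$. ∎

### 5.4 Proof of Theorem 4

A strictly positive density $\nu$ exists because $\mu$ is $\sigma$-finite. By Lemma 1(ii), Step 1 does not increase the pseudo-dimension. Define $\Phi$ using $\tilde h=(1-\sigma)h+\sigma\nu$, and note that $\mathrm{TV}(h,\tilde h)\le\sigma$.

Let $\Phi_l$ be the average potential of the output of epoch $l$, and let $\Phi_{L+1}=\Phi(\nu)\le1$. Each epoch uses fresh samples, so Theorem 3 applies conditionally on the preceding epochs. Use it with failure probability $2^{-l}\delta$ in epoch $l$. Since $T_l\ge\Gamma/(\sigma l)^2$ and $\Gamma\ge1$, with probability at least $1-\delta$ every epoch satisfies
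$$
\Phi_l\le\tfrac12\Phi_{l+1}+C\big(\sigma+\sigma l\sqrt{1+l}+\sigma l^2\big)\le\tfrac12\Phi_{l+1}+C\sigma l^2.
$$
Unrolling gives $\Phi_1\le2^{-L}+C\sigma\sum_{l\ge1}2^{1-l}l^2\le C\sigma$. By convexity of total variation,
$$
\mathrm{TV}(h,\hat q)-\mathrm{TV}(h,p)\le\mathrm{TV}(\tilde h,\hat q)-\mathrm{TV}(\tilde h,p)+2\sigma\le\Phi_1+2\sigma\le\epsilon
$$
when $C_1$ is large enough. The number of samples is $2\sum_lT_l\le4\Gamma/\sigma^2+2L$, which is of the stated order. ∎

### 5.5 Proof of Theorem 5

Let $\epsilon_1=\epsilon/11$, and fix $h^*$ with $\mathrm{TV}(p,h^*)\le\mathrm{opt}+\epsilon_1$. Run Algorithm 1 with parameters $(\epsilon_1,\delta/2)$, and let $h^\circ$ be a member of $\mathcal L$ nearest to $p$. By Theorem 1, $\mathrm{TV}(p,h^\circ)\le\mathrm{opt}+3\epsilon_1$ with probability at least $1-\delta/2$.

Next, run Algorithm 3 on $\mathcal L$ with fresh samples, accuracy $\epsilon_1$, and failure probability $\delta/2$. The class $\mathcal L\subseteq\mathcal H$ has pseudo-dimension at most $d$, and $h^\circ$ is fixed before this phase begins. Theorem 4 and a union bound give, with probability at least $1-\delta$,
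$$
\mathrm{TV}(h^\circ,\hat q)\le\mathrm{opt}+4\epsilon_1,\qquad\mathrm{TV}(p,\hat q)\le2\,\mathrm{opt}+7\epsilon_1.
$$
Let $\hat h$ be a member of $\mathcal L$ nearest to $\hat q$. Then
$$
\mathrm{TV}(p,\hat h)\le\mathrm{TV}(p,\hat q)+\mathrm{TV}(\hat q,h^\circ)\le3\,\mathrm{opt}+11\epsilon_1.
$$
The total number of samples is at most
$$
C\Big(d+\ln\frac1\delta\Big)\left(\frac{\ln^2(1/\epsilon)}\epsilon+\frac1{\epsilon^2}+\frac{\ln^3(1/\epsilon)}{\epsilon^{9/5}}\right)=O\!\left(\frac{d+\ln(1/\delta)}{\epsilon^2}\right).
$$
The statement about the Yatracos dimension follows from Lemma 1(i). ∎

### 5.6 Proof of Theorem 6

Here $\mathrm{opt}$ refers to $\mathcal H_k$. Let $\epsilon_1=\epsilon/9$, and fix a mixture $h^*=\sum_iw_ih_i^*$ with $\mathrm{TV}(p,h^*)\le\mathrm{opt}+\epsilon_1$. Split $\gamma=p\wedge h^*$ into the parts $\gamma_i=\gamma w_ih_i^*/h^*$, set to zero where $h^*=0$. Then $\gamma_i\le p$ and $\gamma_i\le w_ih_i^*\le h_i^*$.

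Run Algorithm 1 on $\mathcal H$ with parameters $(\epsilon_1/k,\delta/(2k))$, and apply (4) to each pair $(h_i^*,\gamma_i)$. With probability at least $1-\delta/2$, there are $h_1^\circ,\dots,h_k^\circ\in\mathcal L$ with
$$
\int(\gamma_i-w_ih_i^\circ)_+\,d\mu\le2\epsilon_1/k\quad\text{for all }i.
$$
Let $\mathcal M$ contain all $k$-mixtures of members of $\mathcal L$ whose weights are multiples of $1/\lceil k/\epsilon_1\rceil$. The vector $w$ can be rounded to such weights with $\ell_1$ error at most $\epsilon_1$. Hence some $h^\circ\in\mathcal M$ satisfies $\int(\gamma-h^\circ)_+\,d\mu\le3\epsilon_1$, and (10) gives $\mathrm{TV}(p,h^\circ)\le\mathrm{opt}+4\epsilon_1$.

By Theorem 1,
$$
\ln|\mathcal M|\le Ck\big(d+\ln(k/\delta)\big)\ln^3(k/\epsilon).
$$
The pseudo-dimension of $\mathcal M$ is at most $\log_2|\mathcal M|$. Applying Theorem 4 to $\mathcal M$ with parameters $(\epsilon_1,\delta/2)$ gives $\mathrm{TV}(p,\hat q)\le2\,\mathrm{opt}+9\epsilon_1$. Both phases fit within the stated sample size. ∎

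### 5.7 Proof of Theorem 7

**Upper bound.** Let $\epsilon_1=\epsilon/(2\alpha)$. Draw $\lceil\epsilon_1^{-1}\ln(2/\delta)\rceil$ samples. List every $h_I$ whose tag appears, together with one arbitrary member of the class. Apply Theorem 4 to this list, whose size is bounded, with parameters $(\epsilon_1,\delta/2)$.

Fix $I$ with $\mathrm{TV}(p,h_I)\le\mathrm{opt}+\epsilon_1$. If $p(\{\tau_I\})\ge\epsilon_1$, then $h_I$ is listed with probability at least $1-\delta/2$. With probability at least $1-\delta$, the error is then at most $2\,\mathrm{opt}+3\epsilon_1\le\alpha\,\mathrm{opt}+\epsilon$. If $p(\{\tau_I\})<\epsilon_1$, then $\mathrm{opt}+\epsilon_1\ge1/\alpha-\epsilon_1$. In that case $\alpha\,\mathrm{opt}+\epsilon\ge1$, and every output satisfies (1).

**Lower bound.** Suppose the class is $\alpha'$-learnable with $\alpha'<\alpha$, and put $\epsilon=(1-\alpha'/\alpha)/2$. For $p=U_I$, we have $\mathrm{opt}\le1/\alpha$. Hence there is a sample size $n$ such that, for every $I$, the learner achieves $\mathrm{TV}(U_I,\hat q)\le1-\epsilon$ with probability at least $1/2$.

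Let $I$ be a uniformly random $N$-element subset of $[N^2]$, where $N>n$, and let $O$ be the set of observed points. Given the sample, each point of $[N^2]\setminus O$ belongs to $I$ with probability $(N-|O|)/(N^2-|O|)\le1/N$. Therefore
$$
\frac\epsilon2\le\mathrm E\big[1-\mathrm{TV}(U_I,\hat q)\big]=\mathrm E\sum_{x\in I}\min\Big\{\hat q(x),\frac1N\Big\}\le\frac nN+\mathrm E\,\hat q(I\setminus O)\le\frac{n+1}N.
$$
This is false for large $N$. ∎

## 6. Conclusion

Every class of pseudo-dimension $d$, and hence every class of Yatracos dimension $d$, can be learned with the optimal factor $2$ from the optimal number $O((d+\log(1/\delta))/\epsilon^2)$ of samples. The estimator reduces the class to finitely many groups and then solves a GDRO problem by an anchored game with one scale factor per level of noise. The reduction also gives factor $2$ for mixtures, while general learnable classes can require any larger factor. Together, these results answer both questions of Bousquet et al. (2019) on infinite classes. Our guarantees concern sample complexity only. The list of candidates is exponentially large in $d$, and we do not obtain a computationally efficient estimator.

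## Appendix A. Supporting Lemmas

### A.1 Proof of Lemma 1

(i) Suppose $x_1,\dots,x_n$ are shattered, with witnesses $h_I$. For $i\in I$, we have $h_I(x_i)>y_i\ge h_{[n]\setminus I}(x_i)$, and for $i\notin I$ the order is reversed. Thus the Yatracos set $\{h_I>h_{[n]\setminus I}\}$ contains exactly the points indexed by $I$.

(ii) Suppose the transformed class shatters $z_1,\dots,z_n$, with witnesses coming from $f_I\in\mathcal F$. Put $x_i=x(z_i)$ and $y_i'=\max_{I\not\ni i}f_I(x_i)$. By monotonicity of $\psi_{z_i}$, we have $f_I(x_i)>y_i'$ exactly when $i\in I$. The points $x_i$ are distinct, because $f_{\{i\}}-f_{\{j\}}$ is positive at $x_i$ and negative at $x_j$ for $i\ne j$. Hence $\mathcal F$ shatters $n$ points. ∎

### A.2 Proof of Lemma 2

For a $[0,1]$-valued class of pseudo-dimension $d$, Haussler (1995) bounds the $L_1(P)$ packing number at radius $r$ by $e(d+1)(2e/r)^d$. Rescaling gives (i).

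For (ii), note that $\|f-f'\|_2^2\le2\|f-f'\|_1$. By (i), both $\mathcal F$ and $\{|f-f'|:f,f'\in\mathcal F\}$ have $L_2$ covers of radius $r\in(0,1]$ and log-size at most $Cd\ln(2/r)$, under every probability measure. The uniform entropy bound (van der Vaart and Wellner, 1996, Theorem 2.14.1) then bounds the expected largest deviation in each class by
$$
Cn^{-1/2}\int_0^1\sqrt{d\ln(2/r)}\,dr\le C\sqrt{d/n}.
$$
The bounded differences inequality adds $C\sqrt{\ln(2/\delta)/n}$. ∎

### A.3 Proof of Lemma 3

For $c\in(0,1)$, consider the equation
$$
\sum_h\pi(h)\,\lambda\Big(\frac1\sigma\ln\frac{h(x)}y\Big)=c.
$$
The left side is continuous in $(\pi,y)$ and decreases strictly from $1$ to $0$ as $y$ runs over $(0,\infty)$. So there is a unique solution $y(\pi,c,x)$. It is measurable in $x$, continuous in $(\pi,c)$, and strictly decreasing in $c$. Comparing the sum with its smallest and largest logistic terms gives
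$$
\Big(\frac{1-c}c\Big)^\sigma\min_hh(x)\le y(\pi,c,x)\le\Big(\frac{1-c}c\Big)^\sigma\max_hh(x). \tag{19}
$$
Both $\min_hh$ and $\max_hh$ have finite positive integrals. Hence $\int y(\pi,c,x)\,d\mu(x)$ is continuous in $(\pi,c)$ and decreases strictly from $\infty$ to $0$ in $c$. It equals $1$ at a unique value $c(\pi)$, which is continuous in $\pi$ by strict monotonicity.

The required density is $q[\pi]=y(\pi,c(\pi),\cdot)$. Since $\Delta_m$ is compact, $c(\pi)$ is bounded away from $0$, and (19) supplies the integrable bound. ∎

### A.4 Proof of Lemma 4

For a density $a$, the definition of slack gives
$$
S_a(f)=\int|h-a|\cdot\big|f-\mathbb I[h>a]\big|\,d\mu. \tag{20}
$$
Let $\ell=|\ln(h/a)|$. Then $|h-a|\le\ell\max(h,a)$ and $|f_{h,a}-\mathbb I[h>a]|\le e^{-\ell/\sigma}$. Since $\ell e^{-\ell/\sigma}\le\sigma/e$ and $\int\max(h,a)\,d\mu\le2$, we obtain $S_a(f_{h,a})\le\sigma$.

Take a Hahn decomposition of the signed measure $p-2h$. It gives a set $W$ such that, as measures, $p\ge2h$ on $W$ and $p\le2h$ on $W^c$. Every test $f'$ satisfies $(h-p)(f'\mathbb I_{W^c})\le\mathrm{TV}(h,p)$, and therefore
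$$
S_p(f')\ge(p-h)(f'\mathbb I_W)\ge\tfrac12p(f'\mathbb I_W).
$$
Since $|f-f_{h,a}|\le f+f_{h,a}$, the set $W$ contributes at most $2S_p(f)+2S_p(f_{h,a})$ to the quantity in the lemma.

On $\{\ell>y\}$, we have $|h-a|\ge(1-e^{-y})h\ge yh/2$. Thus $W^c$ contributes at most
$$
2\int_{\{\ell>y\}}h\,|f-f_{h,a}|\,d\mu\le\frac4y\int|h-a|\,|f-f_{h,a}|\,d\mu\le\frac4y\big(S_a(f)+\sigma\big),
$$
where the last step uses the triangle inequality, (20), and $S_a(f_{h,a})\le\sigma$. ∎
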